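# A Staircase of Sample Complexity Exponents for Offline Learning of Periodic Testing Policies in ACNO-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Action-Contingent Noiselessly Observable MDP (ACNO-MDP), the agent sees the state only when it pays for a test. The PAC algorithm of Nam, Fleming and Brunskill tests after every action while it collects data. We determine the price of dropping this requirement in an offline setting. The records contain tests between $L$ and $L'>L$ steps apart, and the goal is a near-optimal policy that tests every $n$ steps. All action sequences of the recorded lengths appear from each $\zeta$-significant state, where $\zeta$ is a small constant divided by the number of states $S$. The horizon, the number of actions and the accuracy are fixed.

Let $k=\lfloor n/L\rfloor\ge1$. If $n$ is not a sum of recorded gaps, we prove that $\tilde\Theta(S^{1/k})$ records per state and action sequence are necessary and sufficient. Every exponent $1,\frac12,\frac13,\dots$ occurs, and among these periods the longer ones are easier to learn. If every state is covered, we determine the exponent to within a factor of two.

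## 1 Introduction

Many decision problems involve a state that can be measured accurately, but only at a cost. Nam, Fleming and Brunskill [1] formalized such problems as ACNO-MDPs and proposed *Observe-then-Plan*. This algorithm observes at every step during exploration, estimates the one-step dynamics at all sufficiently reachable states, and then plans when to observe. Their conclusion suggests learning from existing records, since exploration may be unacceptable in a clinic.

Records made under observation costs may never contain two consecutive observations. The one-step dynamics are then not identifiable. We ask how much of the guarantee survives, and with how much data.

**Changing a testing schedule.** Suppose that a ward logs treatments hourly and has always tested its patients every six or seven hours. It now wants the best treatment policy for a test every $n$ hours. For $n=13$, it can join records of lengths six and seven. For $n=8$ or $n=29$, no joining works. Table 1 shows that these two periods nevertheless have very different costs.

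Table 1: Records needed per state and action sequence for $L=6$, $L'=7$, in the setting of Theorem 1.

| Period $n$ | Sample complexity |
|---|---|
| 1–5 | infinite |
| 8–11 | $\tilde\Theta(S)$ |
| 15–17 | $\tilde\Theta(S^{1/2})$ |
| 22–23 | $\tilde\Theta(S^{1/3})$ |
| 29 | $\tilde\Theta(S^{1/4})$ |
| all others | $O(\log^2S)$ |

**Our contributions.** Fix the horizon, the number of actions and a small accuracy. For a period $n\ge L$ that is not a sum of recorded gaps, with $k=\lfloor n/L\rfloor$, we prove:

- **An upper bound of $\tilde O(S^{1/k})$** when the significant states are covered. The algorithm uses linear programming and assumes nothing about ranks or singular values. For $k\ge2$, it needs far fewer samples than estimating a transition distribution does.
- **A matching lower bound** under the same coverage condition, which is the one used in [1]. The hard instances hide one bit behind $k$ nested layers of random keys.
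- **A lower bound of $\Omega(S^{1/(2k)})$** when every state is covered. The exponent is therefore of order $1/k$ in this case too.

## 2 Related work

The closest work is [1], from which we take the model. Its notion of a significant state comes from reward-free exploration [2]. Later work gives guarantees for delayed or missing observations [3], for agents that choose the delay until their next observation [4], and for action-triggered observations in linear MDPs [5]. Those settings allow one-step transitions to be seen, which ours excludes when $L>1$. Barsotti et al. [6] recover a transition matrix from observations at random times, under a sparsity assumption. Recent lower bounds for off-policy evaluation in POMDPs [7] concern growth in the horizon, which we hold fixed. We know of no earlier bounds with the exponents obtained here.

Several of our tools have precedents. Identifying a product from overlapping factors is the idea behind Isbell's zigzags in semigroups [8]. Solving a conditional expectation backwards is how bridge functions are used in proximal causal inference [9]. Bennett et al. [10] estimate functionals of such solutions under a strong identification condition, which we do not impose. Estimators whose error is a product of several smaller errors are familiar from higher-order influence functions [11]. Each layer of our main lower bound uses Poissonization and moment matching, as in lower bounds for entropy estimation and tolerant testing [12, 13, 14]. The new steps are to show that one linear program gains a factor of the sample size $k$ times over, and to nest $k$ hard instances without one layer exposing another.

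## 3 Problem setting

**ACNO-MDPs.** There are $S\ge2$ states, $A\ge2$ control actions, stationary transition matrices $P_a$, rewards $r(s,a)\in[0,1]$, a known initial state $s_0$ and an undiscounted horizon $H$. After any action, the agent may pay a known constant cost to see the new state.

**Periodic policies.** Let $H\ge2n$ be a multiple of $n$. A policy in $\Pi_n$ observes at times $0,n,2n,\dots$. At each such time it deterministically selects a *word* $w$ of $n$ actions, which it executes blindly. All these policies pay the same observation cost, so we omit it from the value $V^\pi$. A policy is *$\epsilon$-optimal* if $V^\pi\ge\max_{\pi'\in\Pi_n}V^{\pi'}-\epsilon$. We write $(\mathcal T_wV)(s)$ for the expected reward collected by $w$ from $s$, plus the expected value of $V$ at the final state.

**Coverage.** As in [1, Definition 4], a state is *$\zeta$-significant* if some policy visits it at least $\zeta$ times in expectation during times $0,\dots,H-1$. We put $\zeta=\eta/S$ with $\eta\in[0,1]$. The threshold in [1] has this form, with $\eta=\epsilon/(18H)$. The learner is given a set $\mathcal C$ of *covered* states that contains all $\zeta$-significant states. Any policy therefore makes at most $\eta$ visits outside $\mathcal C$ in expectation. When $\eta=0$, every state is covered.

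**Records.** A *segment* for a pair $(s,u)$ executes the word $u$ from $s$, and records the rewards and the final state. The learner receives $N$ independent segments for each $s\in\mathcal C$ and each word $u$ with $L\le|u|\le L'$, where $1\le L<L'$.

Let $N^*(S)$ be the least $N$ for which some learner returns an $\epsilon$-optimal policy with probability at least $2/3$, for every $S$-state ACNO-MDP and every admissible $\mathcal C$. Throughout,
$$k=\lfloor n/L\rfloor .$$
The period $n$ is a sum of recorded gaps exactly when $n\le kL'$.

## 4 Algorithms

Our algorithm does not fit a one-step model. It looks for bounded value functions, one for each intermediate time, that agree with all the recorded Bellman equations.

Fix a word $w=w_1\cdots w_n$. An *edge* is a pair of positions $e=(i,j)$ with $0\le i<j\le n$ and $L\le j-i\le L'$.

**Algorithm 1: Backup$(w,V,m)$**

1. For each edge $e=(i,j)$ and each $s\in\mathcal C$, take $m$ unused segments for $(s,w_{i+1}\cdots w_j)$. Let $\hat r_e(s)$ be their average total reward and $\hat P_e(s,\cdot)$ the empirical distribution of their final states.
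2. Over $v_0,\dots,v_n\in[0,H]^S$ with $v_n=V$, minimize
$$\max_{e=(i,j)}\ \max_{s\in\mathcal C}\ \big|v_i(s)-\hat r_e(s)-(\hat P_ev_j)(s)\big| .$$
3. Return $v_0$ from any minimizer.

Step 2 is a linear program. Planning is then backward induction.

**Algorithm 2: Reconcile-then-Plan$(m)$**

1. Set $\hat V_H=0$ and $R=\lceil8\ln(3HSA^n)\rceil$.
2. For $t=H-n,H-2n,\dots,0$:
   - For each word $w$ of length $n$, run Backup$(w,\hat V_{t+n},m)$ a total of $R$ times. Let $\hat Q_t(s,w)$ be a median of the outputs at $s$, clipped to $[0,H-t]$.
   - Set $\hat V_t(s)=\max_w\hat Q_t(s,w)$, and let $\hat\pi_t(s)$ be a maximizer.
3. Return $\hat\pi$.

## 5 Analysis

**Theorem 1.** *Fix $A,L,L',n,H$ as in Section 3. There is $c_0>0$, depending only on $H$, such that for fixed $0<\epsilon<1/8$ and fixed $0<\eta\le c_0\epsilon$, as $S\to\infty$,*
$$N^*(S)=\begin{cases}\infty&\text{if }k=0,\\ O(\log^2S)&\text{if }n\le kL',\\ \tilde\Theta(S^{1/k})&\text{if }k\ge1\text{ and }n>kL'.\end{cases}$$

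Here $\tilde\Theta$ hides constants and powers of $\log S$ that depend on the fixed parameters. The first two cases are elementary, and the third is our main result. Every $k\ge1$ occurs in it: take $L=k+2$, $L'=L+1$ and $n=kL'+1$.

Theorem 1 follows directly from the next two statements.

**Theorem 2.** *Let $k\ge1$, $0<\epsilon\le1$ and $0\le\eta\le c_0\epsilon$. For a suitable $m$, Algorithm 2 is $\epsilon$-optimal with probability at least $2/3$, using*
$$N\le C\Big[\big(S/\epsilon^2\big)^{1/k}+\epsilon^{-2}\log S\Big]\log S ,$$
*where $C$ depends only on $H$ and $A$. If $n\le kL'$, the first term in brackets can be omitted.*

**Theorem 3.** *Let $n>kL'$ and $0<\epsilon<1/8$. The following hold for all sufficiently large $S$, even if the reward function is known.*

1. *If $k=0$, then $N^*(S)=\infty$.*
2. *If $k\ge1$ and $\eta\in(0,1]$ is fixed, then $N^*(S)\ge S^{1/k}/(\log S)^{C}$, where $C$ does not depend on $S$.*
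3. *If $k\ge1$, then $N^*(S)\ge cS^{1/(2k)}$ even for $\eta=0$, where $c>0$ depends only on $n$.*

*Proof sketch.* (Full proofs are in Appendix A.) Moving forward $L+1$ positions and then back $L$ advances by one position. Telescoping along such moves writes the error in $v_0$ as a sum of terms, each a noise matrix applied to the error in a later $v_j$. If enough positions remain, that error has an expansion of the same kind. There is room for $k$ rounds, and each divides an expected squared Euclidean norm by $m$. The main error is therefore $\sqrt{S/m^k}$.

For the lower bound, segments joined end to end from position $0$ can stop only in $k$ separate blocks of positions. In each block we mask a hidden sign with one of $M$ random keys. We arrange that slightly fewer than $M$ samples reveal almost nothing about that sign. Remembering the $k$ choices takes order $M^k$ states.

## 6 Hard instances

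### 6.1 The common skeleton

Assume $n>kL'$. Since $n<(k+1)L$, we have $dL'+2\le(d+1)L$ for $0\le d\le k$. The positions $0,\dots,n$ therefore split into consecutive nonempty intervals
$$B_0,I_0,B_1,I_1,\dots,B_k,I_k,\qquad B_d=[dL,dL'] .$$

The actions are $0,\dots,A-1$. There is an absorbing sink with no reward, and unused states are unreachable copies of it. Every other state carries a position and a sign $\sigma=\pm1$.

- Before position $n$, action $0$ pays nothing and advances the position by one. Any other action pays $3/4$ and leads to the sink.
- On arrival at position $n$, a fresh fair bit $b\in\{0,1\}$ is added to the state.
- At position $n$, action $a$ leads to the sink. It pays $\mathbf 1\{a\equiv b \bmod 2\}$ if $\sigma=+1$, and pays $b$ if $\sigma=-1$.

The skeleton has two properties, however the signs evolve.

**(P1)** Playing $0^n$, observing and then acting optimally earns $\frac12+\frac12\Pr(\text{final sign}=+1)$. Any other first word earns $3/4$. Suppose the final sign equals a hidden sign $\kappa_0$ with probability at least $3/4$. Then, for $\epsilon<1/8$, an $\epsilon$-optimal policy starts with $0^n$ if and only if $\kappa_0=+1$.

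**(P2)** The starting position and the word determine whether a segment ends in the sink. The law of such a segment is fixed by the skeleton, because passing blindly through position $n$ pays a fair bit under either sign. Call the remaining recorded pairs $(s,u)$ *sources*. Their words consist of zeros and their rewards vanish. A source in $B_d$ ends in $B_{d+1}$. A source in $I_d$ reaches $B_{d+1}$ and may continue. There are no sources in $B_k\cup I_k$.

### 6.2 A tree of keys

Take the complete $M$-ary tree of depth $k$. Each node $\nu$ has an independent uniform *key* $\kappa(\nu)=\pm1$, and $\kappa_0$ is the key of the root. Each non-root node $y$ also has *weights* $(x_y,p_y,q_y)$ with $1\le x_y\le p_y$ and $q_y\ge0$. Summing over the children of $\nu$, put
$$X_\nu=\sum_yx_y,\qquad Y_\nu=\sum_y(p_y+q_y),\qquad\text{so that } Y_\nu\ge X_\nu\ge M .$$

A state in $B_d\cup I_d$ carries a node of depth $d$. For $d<k$, the states in $I_d$ are either *ordinary* or *detour* states. A detour state also carries a dummy index in $\{1,\dots,M^{k-d}\}$. The set $\mathcal C$ consists of all states except the detour states.

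The process starts at position $0$, at the root, with sign $+1$. Under action $0$, the node and sign $(\nu,\sigma)$ change only at interval boundaries:

- **Leaving $B_d$.** The sign is multiplied by $\kappa(\nu)$. If $d<k$, the process takes a detour with probability $1-X_\nu/Y_\nu$, with a uniform dummy index, and stays on it throughout $I_d$.
- **Entering $B_{d+1}$ from an ordinary state.** For each child $y$, the process moves to $(y,\sigma\kappa(y))$ with probability $x_y/X_\nu$.
- **Entering $B_{d+1}$ from a detour.** It moves to $(y,\sigma\kappa(y))$ with probability $(p_y-x_y)/(Y_\nu-X_\nu)$, and to $(y,-\sigma\kappa(y))$ with probability $q_y/(Y_\nu-X_\nu)$. If $Y_\nu=X_\nu$, use the ordinary rule.

Thus a source $(\nu,\sigma)$ in $B_d$ ends at
$$\big(y,\ \sigma\kappa(\nu)\kappa(y)\big)\ \text{with probability }\frac{p_y}{Y_\nu},\qquad \big(y,\ -\sigma\kappa(\nu)\kappa(y)\big)\ \text{with probability }\frac{q_y}{Y_\nu}.\tag{1}$$
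If the process takes no detour, every key except $\kappa_0$ is applied twice, so the final sign is $\kappa_0$.

If all weights were $(1,1,0)$, a child hit from both $B_d$ and $I_d$ could expose $\kappa(\nu)$. We cancel this evidence with a few heavier children, drawn from the following measure.

**Lemma 1.** *Let $J\ge2$ be an integer and $0<\theta\le1$. There is a finitely supported nonnegative measure $\mu=\delta_{(1,1,0)}+\mu'$ on $\{1\le x\le p,\ q\ge0\}$ with the following properties. All coordinates in its support are at most $40J^7/\theta$, we have $\int(p+q)\,d\mu'\le\theta$, and*
$$\int x^\alpha p^\beta q^\gamma\,d\mu=\int x^\alpha p^\gamma q^\beta\,d\mu$$
*for all integers $\alpha\ge1$ and $\beta,\gamma\ge0$ with $\alpha+\beta+\gamma\le J$.*

## 7 Conclusion

Observing at every step is not necessary for learning a periodic testing policy, provided that its period is at least the shortest recorded gap. With an interval of recorded gaps, fixed accuracy and coverage of the significant states, we found the exact polynomial dependence on $S$ for every period.

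Our bounds are not claimed to be sharp in $\epsilon$ or $H$, and the constants grow exponentially in $k$. When every state is covered, we place the exponent in $[1/(2k),1/k]$ but do not determine it. Exact exponents for arbitrary sets of recorded gaps also remain open.

# Appendix A. Proofs

## A.1 The upper bound

Let $\eta(s,w)$ be the expected number of uncovered states at positions $0,\dots,n-1$ when $w$ is executed from $s$. Put
$$\Delta=\sqrt{S/m^k}+\sqrt{(\log S)/m},$$
omitting the first term if $n\le kL'$.

*Proof of Theorem 2.* Condition on $\hat V_{t+n}$. By Lemma 2 below, each call to Algorithm 1 estimates $(\mathcal T_w\hat V_{t+n})(s)$ with expected error at most $C_1(\Delta+\eta(s,w))$. By Markov's inequality, its error is at most
$$\mathrm{err}(s,w):=4C_1\big(\Delta+\eta(s,w)\big)$$
with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-R/8}$. Clipping cannot increase the error. So, with probability at least $2/3$,
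$$|\hat Q_t(s,w)-(\mathcal T_w\hat V_{t+n})(s)|\le\mathrm{err}(s,w)\quad\text{for all }t,s,w .$$

For $\pi\in\Pi_n$, let $w^{(t)}$ be the word it selects at time $t$. Telescoping gives
$$\hat V_0(s_0)-V^\pi=\mathbb E^\pi\sum_{t=0,n,\dots,H-n}\big[\hat V_t(s_t)-(\mathcal T_{w^{(t)}}\hat V_{t+n})(s_t)\big].$$
Each summand is at least $-\mathrm{err}(s_t,w^{(t)})$. For $\pi=\hat\pi$, it is also at most $\mathrm{err}(s_t,w^{(t)})$. Coverage gives $\mathbb E^\pi\sum_t\eta(s_t,w^{(t)})\le\eta$ for every $\pi$. Hence
$$\max_{\pi\in\Pi_n}V^\pi-V^{\hat\pi}\le8C_1(H\Delta+\eta).$$
Take $c_0=1/(16C_1)$ and the least $m$ with $\Delta\le c_0\epsilon/H$. The algorithm uses at most $HA^nRn^2m$ segments for each pair, which gives the stated bound. $\square$

**Lemma 2.** *Let $k\ge1$ and $V\in[0,H-n]^S$. There is $C_1\ge1$, depending only on $H$, such that the output of Algorithm 1 satisfies, for every $s$,*
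$$\mathbb E\,|v_0(s)-(\mathcal T_wV)(s)|\le C_1\big(\Delta+\eta(s,w)\big).$$

*Proof.* Write $P_{i,j}=P_{w_{i+1}}\cdots P_{w_j}$, with $P_{i,i}$ the identity, and write $P_e=P_{i,j}$ for $e=(i,j)$. For the analysis, set $\hat P_e(s',\cdot)=P_e(s',\cdot)$ at uncovered states $s'$. The matrices $E_e=\hat P_e-P_e$ are independent, and each has independent rows of mean zero.

*Residuals.* The vectors $v_i^*=\mathcal T_{w_{i+1}\cdots w_n}V$ are feasible for the linear program. Let $\tau$ be their objective value. It is the largest absolute value among at most $n^2S$ averages, each of $m$ independent centered variables bounded by $2H$. Thus
$$\mathbb E\tau=O\Big(H\sqrt{\log(2n^2S)/m}\Big).$$
Put $u_i=v_i-v_i^*$ and $\rho_e=u_i-\hat P_eu_j$. Then $u_n=0$ and $\|u_i\|_\infty\le H$. The minimizer has objective value at most $\tau$, so
$$|\rho_e(s')|\le2\tau+2H\,\mathbf 1\{s'\notin\mathcal C\}.\tag{2}$$

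*The case $n\le kL'$.* There are consecutive edges $e_1,\dots,e_k$ leading from $0$ to $n$, and
$$u_0=\sum_{\ell=1}^k\hat P_{e_1}\cdots\hat P_{e_{\ell-1}}\rho_{e_\ell}.$$
Row $s$ of each matrix product is a probability vector. Its mean is the true state distribution at the left endpoint of $e_\ell$. By (2), $\mathbb E|u_0(s)|\le k\big(2\mathbb E\tau+2H\eta(s,w)\big)$, as required. We now assume $n>kL'$.

*Walks.* A walk may traverse edges in either direction. Define
$$Z_\ell=\{h\in\{0,\dots,n\}:\ n-h\ge\ell L\ \text{ or }\ L\text{ divides }n-h\}.$$
Note that $0\in Z_k$. We claim that each $h\in Z_{\ell+1}$ has a walk to $n$ that stays in $[h,n]$, has at most $2n$ edges, and uses only edges whose right endpoints lie in $Z_\ell$.

If $L$ divides $n-h$, move forward in steps of $L$. Otherwise $h<h':=n-(\ell+1)L$. Use the moves $i\to i+L+1\to i+1$ for $i=h,\dots,h'-1$. Their right endpoints are at most $n-\ell L$. Then move from $h'$ to $n$ in steps of $L$. This proves the claim.

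*Expansion.* For an edge $e=(i,j)$ with $i\ge h$,
$$P_{h,i}u_i-P_{h,j}u_j=P_{h,i}(u_i-P_eu_j)=P_{h,i}(E_eu_j+\rho_e).$$
Sum this along the walk from $h$, with sign $+$ for forward moves and $-$ for backward moves. Since $u_n=0$,
$$u_h=\sum_{e=(i,j)}\pm P_{h,i}(E_eu_j+\rho_e).\tag{3}$$
Apply (3) at $h=0$, then to each $u_j$ that appears, and so on. The claim allows $k$ rounds. Let $\delta_s$ be the unit row vector at $s$. We obtain $u_0(s)$ as a signed sum of at most $(k+1)(2n)^k$ terms, of the forms
$$\delta_sP_{0,i_1}E_{e_1}P_{j_1,i_2}E_{e_2}\cdots E_{e_k}u_{j_k}\tag{4}$$
and
$$\delta_sP_{0,i_1}E_{e_1}\cdots E_{e_\ell}P_{j_\ell,i_{\ell+1}}\rho_{e_{\ell+1}},\qquad0\le\ell<k.\tag{5}$$
Here $e_\ell=(i_\ell,j_\ell)$ and $j_\ell\le i_{\ell+1}$, and (5) means $\delta_sP_{0,i_1}\rho_{e_1}$ when $\ell=0$. The edges in each term are distinct and do not depend on the data.

*Terms (4).* Let $K$ be a fixed stochastic matrix and $z$ a row vector independent of $E_e$. Each nonzero row of $E_eK$ is a centered average of $m$ independent probability vectors. Its expected squared norm is therefore at most $1/m$. The rows are independent and centered, so
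$$\mathbb E\|zE_eK\|_2^2\le\mathbb E\|z\|_2^2/m .$$
Applying this $k$ times, the row vector that multiplies $u_{j_k}$ in (4) has expected squared norm at most $m^{-k}$. Although $u_{j_k}$ depends on the data, it always satisfies $\|u_{j_k}\|_2\le H\sqrt S$. By Cauchy–Schwarz, (4) has expected absolute value at most $H\sqrt{S/m^k}$.

*Terms (5).* Bound each $|E_e|$ entrywise by $\hat P_e+P_e$. The resulting nonnegative row vector has total mass $2^\ell$ and mean $2^\ell\delta_sP_{0,i_{\ell+1}}$. By (2), the term has expected absolute value at most $2^\ell\big(2\mathbb E\tau+2H\eta(s,w)\big)$.

Summing the terms proves the lemma, since $k\le n\le H$. $\square$

## A.2 The lower bounds

*Proof of Theorem 3, part 1.* Use the skeleton with all states covered. Start with sign $+1$, multiply it by a uniform $\kappa_0$ on the first step, and then leave it unchanged. Since $k=0$, there are no sources. By (P2), the data are independent of $\kappa_0$. By (P1), no learner succeeds with probability above $1/2$. $\square$

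*Proof of Theorem 3, part 2.* We use the tree of Section 6.2.

*Parameters.* Set
$$M=\Big\lfloor\Big(\frac S{5(n+1)}\Big)^{1/k}\Big\rfloor,\qquad J=\lceil2\log_2S\rceil,\qquad\theta_0=\frac\eta{20(n+1)} .$$
There are at most $4(n+1)M^k+1\le S$ states in use. For large $S$, we also have $M^k\ge S/(6(n+1))$. For $0\le d<k$, define recursively
$$\theta_d=\theta_0\prod_{d'<d}(2\Lambda_{d'})^{-1},\qquad\Lambda_d=40J^7/\theta_d .$$
The $\Lambda_d$ are increasing. Each $\Lambda_d$ and $1/\theta_d$ is at most a fixed power of $\log S$. Put
$$N=\Big\lfloor\frac M{24n^2\Lambda_{k-1}}\Big\rfloor,\qquad\xi=\frac{2N}M .$$
It suffices to show that no learner succeeds with $N$ segments per pair.

*The weights.* Let $f_d$ and $g_d$ be the numbers of sources in $I_d$ and $B_d$, respectively, that carry a given node of depth $d$. Both are at most $2n^2$. Let $\mu_d$ be the measure of Lemma 1 for $(J,\theta_d)$, and define
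$$\lambda_d(x,p,q)=\xi\big(f_dx+g_d(p+q)\big).$$
On the support of $\mu_d$, we have $0\le\lambda_d\le6n^2\xi\Lambda_d\le1/2$. Draw the weights of each node of depth $d+1$ from the probability measure proportional to $e^{\lambda_d}\mu_d$, independently of all other weights and of the keys.

*Admissibility.* At a node $\nu$ of depth $d<k$, the detour probability is at most $M^{-1}\sum_y(p_y+q_y-x_y)$. The summands lie in $[0,2\Lambda_d]$ and vanish at $(1,1,0)$. The measure $e^{\lambda_d}\mu_d$ has mass at least one, so their mean is at most $e^{1/2}\theta_d\le2\theta_d$.

By Hoeffding's inequality, the detour probability exceeds $3\theta_d$ with probability at most $\exp(-M\theta_d^2/(2\Lambda_d^2))$. Since $M$ grows as a power of $S$, with probability $1-o(1)$ this happens at no node.

On that event, any policy reaches a given detour state of depth $d$ with probability at most
$$\prod_{d'<d}\frac{2\Lambda_{d'}}M\cdot3\theta_d\cdot M^{-(k-d)}=\frac{3\theta_0}{M^k}<\frac\eta S .$$
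It visits that state at most once, so $\mathcal C$ is admissible. Moreover, the probability of taking any detour is at most $3k\theta_0<1/4$, so (P1) applies.

*Poissonization.* For each source that carries $\nu$, draw a Poisson number of segments. The mean is $\xi Y_\nu$ for a source in $B_d$, and $\xi X_\nu$ for a source in $I_d$. Each mean is at least $2N$, so a count falls below $N$ with probability at most $e^{-N/4}$. With probability $1-o(1)$, all counts are at least $N$.

We can then run a learner on $N$ randomly chosen segments from each source, simulating the other segments by (P2). If the learner were successful, (P1) would recover $\kappa_0$ with probability at least $2/3-o(1)$. By Lemma 3 below, no procedure recovers $\kappa_0$ from these data with probability above $1/2+1/S$. This is a contradiction for large $S$. $\square$

**Lemma 3.** *The laws of the Poissonized data given $\kappa_0=+1$ and given $\kappa_0=-1$ are within total variation distance $2/S$.*

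*Proof.* Let $D_\nu$ consist of the unordered segments from all sources that carry $\nu$ or a descendant of $\nu$. Its conditional law involves only $\kappa(\nu)$ and the keys and weights strictly below $\nu$. For $\nu$ of depth $d$, let $\omega_d$ be the total variation distance between the laws of $D_\nu$ given $\kappa(\nu)=+1$ and given $\kappa(\nu)=-1$. Leaves have no sources, so $\omega_k=0$. We show that
$$\omega_d\le M\big(\omega_{d+1}+2^{-J}\big).\tag{6}$$

Fix a child $y$ of $\nu$. Let $\mathbf c$ list, for each source of $\nu$ in $I_d$, the number of its segments that enter $y$. Let $\mathbf c^+$ and $\mathbf c^-$ list, for each source of $\nu$ in $B_d$, the numbers of its segments with the first and the second outcome in (1).

Given the weights, Poisson splitting makes all these counts independent, with means $\xi x_y$, $\xi p_y$ and $\xi q_y$ respectively. In particular, $(\mathbf c,\mathbf c^+,\mathbf c^-)$ is independent of all keys and of everything below $y$.

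The part of $D_\nu$ that belongs to $y$ consists of three items:

- the counts $\mathbf c$, together with the final states of those segments;
- the pair $(\mathbf c^+,\mathbf c^-)$, in that order if $\kappa(\nu)\kappa(y)=+1$ and swapped otherwise;
- the data $D_y$.

Given $\mathbf c$, the final states in the first item are generated from $\kappa(y)$, the variables below $y$ and fresh randomness. They involve neither $\kappa(\nu)$ nor the weights of $y$. Given $\kappa(\nu)$, the parts belonging to the $M$ children are independent. We compare the two laws of one part on three events, whose probabilities do not depend on $\kappa(\nu)$.

*Case 1: $\mathbf c=0$.* The first item is empty. Flipping both $\kappa(\nu)$ and the uniform key $\kappa(y)$ leaves the second item unchanged. It changes the law of $D_y$ by at most $\omega_{d+1}$. This case contributes at most $\omega_{d+1}$.

*Case 2: $\mathbf c\ne0$, and the counts sum to at most $J$.* Let $\alpha\ge1$, $\beta$ and $\gamma$ be the totals of $\mathbf c$, $\mathbf c^+$ and $\mathbf c^-$. The Poisson factor $e^{-\lambda_d}$ cancels the factor $e^{\lambda_d}$ in the law of the weights. Up to a fixed normalizing constant, the probability of these counts is therefore
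$$\frac{\xi^{\alpha+\beta+\gamma}}{\mathbf c!\;\mathbf c^+!\;\mathbf c^-!}\int x^\alpha p^\beta q^\gamma\,d\mu_d ,$$
where the factorial of a vector is the product of the factorials of its entries. By Lemma 1, this is unchanged when $\mathbf c^+$ and $\mathbf c^-$ are swapped. That swap is the only effect of flipping $\kappa(\nu)$, so this case contributes nothing.

*Case 3: $\mathbf c\ne0$, and the counts sum to more than $J$.* Given the weights, the sum is Poisson with mean $\lambda_d\le1/2$. This case has probability at most $2^{-J}$.

Summing over the children proves (6). Hence $\omega_0\le2M^k2^{-J}\le2/S$. $\square$

*Proof of Lemma 1.* Let $\phi$ be a polynomial of degree less than $J$. The $2J$-th finite difference of $i\mapsto\phi(i^2)$ vanishes. Rearranging gives
$$\phi(0)=\sum_{i=1}^Jc_i\,\phi(i^2),\qquad c_i=2(-1)^{i+1}\binom{2J}{J+i}\Big/\binom{2J}J,\qquad|c_i|\le2.\tag{7}$$

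Let $F=x^\alpha(p^\beta q^\gamma-p^\gamma q^\beta)$, with exponents as in the lemma. We need $\int F\,d\mu=0$. We may assume $\beta\ne\gamma$, so $F$ is homogeneous of some degree $D$ with $2\le D\le J$. Its degree in $q$ is less than $J$, so (7) gives
$$F(1,1,0)=\sum_ic_iF(1,1,i^2).$$
Put $W=20J^3/\theta$ and $h_j=1+Wj^2$. Applying (7) to $\phi(z)=(1+Wz)^{D-2}$ gives $1=\sum_jc_jh_j^{D-2}$. By homogeneity,
$$F(1,1,0)=\sum_{i,j=1}^J\frac{c_ic_j}{h_j^2}\,F(h_j,h_j,h_ji^2).\tag{8}$$

Define $\mu'$ by placing mass $|c_ic_j|/h_j^2$ for each pair $(i,j)$. Place it at $(h_j,h_j,h_ji^2)$ if $c_ic_j<0$, and at $(h_j,h_ji^2,h_j)$ otherwise. This measure does not depend on $F$. Exchanging $p$ and $q$ negates $F$, so (8) yields $\int F\,d\mu'=-F(1,1,0)$, as required.

Every support point satisfies $1\le x\le p$, and its coordinates are at most $2WJ^4=40J^7/\theta$. Finally,
$$\int(p+q)\,d\mu'\le\sum_{i,j}\frac{8i^2}{h_j}\le\frac{8J^3}W\sum_j\frac1{j^2}\le\theta.\qquad\square$$

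*Proof of Theorem 3, part 3.* Let $N\ge1$, $K=2n^2N$ and $M_d=(8K)^{2d}$. Use the skeleton with all states covered. A state in $B_d$ carries one of $M_d$ *labels* of level $d$, and each label has an independent uniform key. States in $I_d$ carry no label. On entering $B_d$, the process draws a uniform label and multiplies the sign by its key. On leaving, it multiplies by that key again and forgets the label.

The process starts with sign $+1$ at the single label of level $0$, whose key is $\kappa_0$. The final sign is thus $\kappa_0$. At most $4(n+1)M_k+1$ states are used.

A segment from a source in $B_d$ with label $y$ ends at a uniform label $y'$ of level $d+1$. It reveals $\kappa(y)\kappa(y')$, and we *link* $y$ to $y'$. Each label starts at most $K$ such segments. A segment from a source in some $I_d$ that ends in a block reveals the key of a uniform label, which we *mark*. There are at most $K$ marks, none at level $0$. The other segments reveal nothing.

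The links and marks are independent of the keys. Suppose that the connected component of the initial label contains no mark. Flipping every key in that component then preserves the data and flips $\kappa_0$. So, on this event, $\kappa_0$ is uniform given the data.

We bound the expected number of simple paths from the initial label to a mark. A specified link between levels $d-1$ and $d$ is present with probability at most $K/M_d$. These bounds multiply along a simple path, because distinct links come from distinct, independent segments. After summing over the next label, a step to a higher level contributes a factor of at most $K$. A step to a lower level contributes at most $KM_{d-1}/M_d=K/(8K)^2$.

A fixed pattern of $\ell$ steps ending at level $d\ge1$ thus has at most $8^{-\ell}(8K)^d$ paths in expectation. Independently, the last label is marked with probability at most $K/M_d$. There are at most $2^\ell$ patterns, so a mark is reached with probability at most
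$$\sum_{\ell\ge1}4^{-\ell}\,\max_{d\ge1}K(8K)^{-d}=\frac1{24}.$$
By (P1), every learner succeeds with probability at most $1/2+1/48<2/3$. This applies whenever $4(n+1)(16n^2N)^{2k}+1\le S$, which proves the bound. $\square$
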